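# The Complexity of Optimal Attacks on Huber Loss Minimization in Byzantine Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregators for federated learning are usually tested against hand-designed attacks. For the Huber loss aggregator of Zhao, Yu and Wan, we ask how many Byzantine clients are needed to force the output into a given half-space, and how hard it is to find their uploads. Firstly, if $q$ optimal attackers suffice against $m_0\gg q$ benign clients, then about $\sqrt{2m_0q}$ attackers pushing straight toward the target suffice, and the constant is sharp. Secondly, the smallest successful coalition can be approximated within a factor $1+\eta$ in time $2^{O(1/\eta^2)}$ times a polynomial, in any dimension. Thirdly, the exact problem is NP-hard, and the exponent $1/\eta^2$ is optimal under the Gap Exponential Time Hypothesis. For the geometric median, exponent $1/\eta$ suffices. Under this hypothesis, the Huber aggregator is therefore harder to attack optimally than either of the two rules that it interpolates.

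## 1 Introduction

In federated learning (FL), a server updates a model using gradient vectors uploaded by clients. Since some clients may be Byzantine, the average of these vectors is replaced by a robust aggregator. Zhao, Yu and Wan [1] proposed to minimize a multi-dimensional Huber loss. Their rule tends to the mean as the thresholds grow, and to the geometric median as they shrink.

An experiment on such a rule is only as informative as the attack used in it. Common attacks shift the benign mean along a chosen direction [2, 3, 4]. Fang et al. [5] posed attack design as an optimization problem, in which the adversary moves the output as far as possible in a given direction. The authors of [1] adopt this objective, remark that it is difficult to optimize, and use a heuristic called HLMA. To our knowledge, neither the loss from using simple attacks nor the complexity of the optimal attack has been studied for their aggregator.

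In this paper, we answer both questions. The results hold for arbitrary benign uploads, and the upper bounds allow the unequal sample sizes and thresholds of [1]. Our contributions are:

- A square root law, with a sharp constant, comparing directional attacks with optimal attacks;
- A deterministic approximation scheme that either finds an attack or proves that none exists;
- A matching conditional lower bound, valid in every range of attack ratios below $1/2$;
- A faster scheme for the geometric median, which shows that the extra difficulty comes from the Huber threshold.

Section 2 states the problem. Sections 3 and 4 analyze directional and optimal attacks, respectively. Section 5 describes the algorithm, Section 6 discusses related work, and Section 7 concludes. All proofs are in the appendix.

## 2 The Attack Problem

Consider one round of training. Client $i$ has sample size $n_i$ and threshold $T_i>0$, and uploads $X_i\in\mathbb R^d$. The server computes
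$$
g\in\arg\min_s\sum_i n_i\phi_i(\|s-X_i\|),\qquad 
\phi_i(u)=\begin{cases}u^2/2,&u\le T_i,\\ T_iu-T_i^2/2,&u>T_i.\end{cases}\tag{1}
$$
Let $\mathcal H$ and $\mathcal B$ be the sets of benign and Byzantine clients, of sizes $m_0$ and $q$. The adversary sees the benign uploads and chooses the others. Given a unit vector $v$ and a level $t$, an attack *succeeds* if (1) has a minimizer in
$$
A=\{s:\langle v,s\rangle\ge t\}.
$$
Maximizing $t$ is the attack problem of [1, 5], where $v$ is proportional to the negated sign vector of the true average gradient.

Define
$$
p_i=\frac{n_iT_i}{\sum_{j\in\mathcal H}n_jT_j},\qquad M_i(s)=\max\{T_i,\|s-X_i\|\},\qquad \psi_i(s)=\frac{s-X_i}{M_i(s)}.
$$
The normalized benign loss $H(s)=\sum_{i\in\mathcal H}p_i\phi_i(\|s-X_i\|)/T_i$ is convex, with gradient
$$
\Psi(s)=\sum_{i\in\mathcal H}p_i\psi_i(s).
$$
We call $\beta=\sum_{i\in\mathcal B}p_i$ the *budget* of the adversary, and assume $0<\beta<1$. An instance is *balanced* if all $n_i$ are equal and all $T_i=T$. In that case $\beta=q/m_0=\epsilon/(1-\epsilon)$, where $\epsilon=q/(m_0+q)$ is the attack ratio.

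**Proposition 1.** *(1) The adversary can make $s$ a minimizer in (1) if and only if $\|\Psi(s)\|\le\beta$. The uploads $X_j=s+T_j\Psi(s)/\beta$, $j\in\mathcal B$, do so. They make $s$ the unique minimizer if $\|\Psi(s)\|<\beta$.*

*(2) In a balanced instance, suppose that every benign upload is at distance less than $(1-\beta)T$ from the benign mean $\bar X$. Then the reachable outputs form the ball with center $\bar X$ and radius $\beta T$.*

Part (2) is the regime of the small-$\epsilon$ analysis in [1], and there the optimal attack is immediate. The problem becomes nontrivial once benign clients can be clipped. By part (1), the least budget that succeeds is
$$
\beta^*=\min_{s\in A}\|\Psi(s)\|.\tag{2}
$$
In a balanced instance, the least number of attackers is $q^*=\lceil m_0\beta^*\rceil$. Although $H$ is convex, (2) is not a convex program. Whenever we compare budgets, the benign uploads are held fixed.

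**Notations.** From now on, sums over $i$ run over $\mathcal H$. Let $T_{\min}=\min_{i\in\mathcal H}T_i$ and $D=\max_{i,j\in\mathcal H}(\|X_i-X_j\|+T_i)$. We write poly for a fixed polynomial in $m_0$, $d$, $1/\beta$ and $\ln(2D/T_{\min})$. Note that $1/\beta\le m_0$ in a balanced instance. The angle between the lines spanned by $x$ and $y$ is $\angle(x,y)\in[0,\pi/2]$, taken to be $\pi/2$ if either vector is zero. Finally, $\|x\|_P^2=x^TPx$ and $u_+=\max\{u,0\}$.

## 3 Theoretical Analysis for Directional Attacks

The most direct attack places all Byzantine uploads far away in direction $v$. The following theorem determines how much budget this can waste.

**Theorem 1.** *(1) In any instance, suppose that*
$$
\beta>\sqrt{2\beta^*+(\beta^*)^2}.
$$
*Then for every $x\in\mathbb R^d$ and all sufficiently large $\lambda$, the uploads $X_j=x+\lambda v$, $j\in\mathcal B$, succeed.*

*(2) For every $\xi\in(0,1)$, there is a balanced instance with $d=2$ and $0<\beta^*<\xi$ with the following property. If $\beta\le(1-\xi)\sqrt{2\beta^*}$, then every attack whose uploads lie on the line $\bar X+\mathbb Rv$ fails.*

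Part (2) allows an exact line search over the strength of the attack. In one of its instances, an optimal attack needs a budget below $0.5\%$, while attacks along the line need more than $9\%$. The optimal adversary pushes almost perpendicularly to $v$. This slides the output along a nearly flat valley of $H$ that leads into the target.

## 4 Theoretical Analysis for Optimal Attacks

### 4.1 Upper Bound

**Theorem 2.** *Given $\beta,\eta\in(0,1)$, a deterministic algorithm running in time $2^{O(1/\eta^2)}\,\mathrm{poly}$ either*

*(1) returns $s\in A$ with $\|\Psi(s)\|<(1+\eta)\beta$; or*

*(2) correctly reports that no attack with budget $\beta$ succeeds.*

*The same holds for targets of the form $A=\{s:\|s-g_0\|\ge t\}$.*

Proposition 1 turns the returned point into explicit uploads. In a balanced instance with $1\le q^*<m_0$, trying $q=1,2,\dots$ gives a successful attack with at most $\lceil(1+\eta)q^*\rceil$ clients. The second form of target lets a defender bound the largest error that an adversary can cause on given benign uploads.

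### 4.2 Lower Bound

The Gap Exponential Time Hypothesis (Gap-ETH) [6, 7] states the following. For some constants $C,\gamma>0$, no $2^{o(k)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $k$ variables and at most $Ck$ clauses from those in which every assignment violates a $\gamma$ fraction of the clauses.

**Theorem 3.** *For every nonempty open interval $I\subset(0,1/2)$, there are constants $c,C>0$ with the following property. Consider balanced instances with $T=1$, $d\le Cm_0$, rational benign uploads of norm at most $C$, and $q/(m_0+q)\in I$. It is NP-hard to distinguish*
$$
m_0\beta^*<q\qquad\text{from}\qquad m_0\beta^*>q+c\sqrt{m_0}.
$$
*Under Gap-ETH, this cannot be done in time $2^{o(m_0)}$.*

An algorithm with the guarantee of Theorem 2 distinguishes these cases when $\beta=q/m_0$ and $\eta=c/\sqrt{m_0}$. Hence its running time cannot be polynomial in $1/\eta$ and the input size unless P = NP. Under Gap-ETH it cannot be $2^{o(1/\eta^2)}\,\mathrm{poly}$. Moreover, by replicating each client polynomially many times, approximating $q^*$ within additive error $m_0^{1-\xi}$ is NP-hard for every fixed $\xi>0$.

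The hard instances have benign spread $O(T)$. They are thus within a constant factor of the easy regime in Proposition 1(2).

### 4.3 The Role of the Threshold

In the hard instances, many benign clients are at distance almost exactly $T$ from the optimal output. When all of them are well beyond their thresholds, a faster algorithm exists.

**Theorem 4.** *(1) Suppose that some $s^*\in A$ satisfies $\|\Psi(s^*)\|\le\beta$ and $\|s^*-X_i\|\ge2T_i$ for all $i\in\mathcal H$. Then a point $s\in A$ with $\|\Psi(s)\|<(1+\eta)\beta$ can be found in time $2^{O(1/\eta)}\,\mathrm{poly}$.*

*(2) For the geometric median with weights $p_i$ and a half-space target, one can find a successful attack with budget $(1+\eta)\beta$, or correctly report that budget $\beta$ is insufficient, in time $2^{O(1/\eta)}\,\mathrm{poly}$.*

In part (2), poly is defined as if every $T_i$ were equal to $\delta_0$, the smallest nonzero number among $\|X_i-X_j\|$ and $|\langle v,X_i\rangle-t|$, $i,j\in\mathcal H$.

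## 5 Implementation

We now describe the algorithm of Theorem 2. It first covers the reachable outputs by polynomially many small balls. In each ball, it guesses the denominators $M_i(s)$ well enough on average, which makes $\Psi$ affine.

If $(1+\eta)\beta>1$, return any point of $A$, since $\|\Psi\|\le1$. Otherwise, let $\zeta=c_0\eta$ for a small absolute constant $c_0\le1/24$, and let $K=\lceil\zeta^{-2}\rceil$.

**Step 1: centers and radii.** Call $c\in S$ a *$\beta$-minimizer* on a closed convex set $S$ if
$$
\langle\Psi(c),c-s\rangle\le\beta\|c-s\|\quad\text{for all }s\in S.\tag{3}
$$
Compute a $\beta$-minimizer $c_1$ on $\mathbb R^d$. Then compute one on each slab
$$
\Big\{s:\ k\beta\varrho\le\Big\langle\frac{c_1-X_j}{\|c_1-X_j\|},\,s-X_l\Big\rangle\le(k+1)\beta\varrho\Big\}.\tag{4}
$$
Here $j,l\in\mathcal H$ with $X_j\ne c_1$, $k$ is an integer with $|k|\le2/\beta+1$, and $\varrho\in\{T_{\min},2T_{\min},4T_{\min},\dots\}$ is at most $4D/\eta$.

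The *centers* are all these points and the benign uploads. The *radii* are $\beta T_{\min},2\beta T_{\min},4\beta T_{\min},\dots$, up to $8D/\eta$.

**Step 2: guesses.** For each center $c$ and radius $R$, put
$$
a_i=X_i-c,\qquad L_i=M_i(c)+R,\qquad\lambda=\sum_i\frac{p_i}{L_i},\qquad P=\frac1\lambda\sum_i\frac{p_i\,a_ia_i^T}{L_i^3}.
$$
Then $\operatorname{tr}P\le1$. Let $f_1,\dots,f_d$ be orthonormal eigenvectors of $P$, in order of decreasing eigenvalue. Define
$$
\mathcal N=\Big\{\frac{2R}{\sqrt K}\sum_{j\le\min\{K,d\}}k_jf_j:\ k_j\in\mathbb Z,\ \sum_jk_j^2\le K\Big\}.
$$

**Step 3: quadratic problems.** For multiples $\alpha\in[-2R,2R]$ and $\gamma\in[0,2R]$ of $\zeta R$, consider the sphere
$$
\Sigma=\{\alpha v+y:\ y\perp v,\ \|y\|=\gamma\}.
$$
For the target $\{s:\|s-g_0\|\ge t\}$, take $v$ here to be a unit vector with $c-g_0=\|c-g_0\|v$. On $\Sigma$, the squared distance $\|x-a_i\|^2$ equals the affine function
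$$
u_i(x)=\alpha^2+\gamma^2+\|a_i\|^2-2\langle a_i,x\rangle.
$$
For each $\Sigma$ with $c+\Sigma\subset A$ and each $x_0\in\mathcal N$, set
$$
\hat M_i^2=\max\{T_i^2,\ L_i^2/36,\ u_i(x_0)\},\qquad\hat\Psi(x)=\sum_ip_i\frac{x-a_i}{\hat M_i},\qquad\delta(x)=\frac{\|x-x_0\|_P}{R}.
$$
Find $x\in\Sigma$ that minimizes, within error $\zeta\beta$, the quadratic function
$$
Q(x)=\frac\beta2+\frac{\|\hat\Psi(x)\|^2}{2\beta}+\frac\beta\zeta\,\delta(x)^2.\tag{5}
$$
If $\|\Psi(c+x)\|<(1+\eta)\beta$, return $c+x$. If this never happens, report that no attack exists.

Running times count arithmetic operations, including square roots. We use three standard subroutines: convex minimization by the ellipsoid method [8], symmetric eigendecomposition, and global minimization of a quadratic function on a sphere [9]. Each takes time polynomial in the problem size and the logarithm of the inverse relative accuracy. None is needed exactly.

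## 6 Comparison with Related Work

Table 1 compares attacks on the Huber aggregator.

| Attack | Budget proved to suffice | Computation |
|---|---|---|
| HLMA [1] | No guarantee given | Closed form |
| Push along $v$ | Above $\sqrt{2\beta^*+(\beta^*)^2}$, sharp as $\beta^*\to0$ | Any distant point in direction $v$ |
| Theorem 2 | $(1+\eta)\beta^*$ | $2^{O(1/\eta^2)}\,\mathrm{poly}$, optimal under Gap-ETH |
| Exact optimum | $\beta^*$ | NP-hard |

*Table 1: Budgets that suffice for arbitrary benign uploads.*

The closest work is that of El-Mhamdi et al. [10] on the geometric median. They describe the outputs achievable by one strategic voter as a sublevel set of the gradient norm, and show that its skewed shape rewards lying. Proposition 1(1) is the same observation for the Huber loss. In statistics, such sets are geometric quantile and M-quantile regions [11, 12], and they are known to be nonconvex in general [13]. We are not aware of earlier complexity results for optimizing over them.

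The bounds in [1] control the error of the aggregator through the spread of the benign vectors. So do those of Wang et al. [14], who also relate it to centered clipping. Neither determines the best attack on given uploads. Moitra and Rohatgi [15] study the analogous instance-wise question of how many samples must be deleted to overturn a least squares coefficient.

Some of our tools are classical. Lemma 1(b) is a version of the Dunkl–Williams inequality [16]. Enumerating a net whose size is controlled by a trace bound is related to the method of [17] for operator norms. The link between Max-Cut and maximizing an $\ell_1$ norm on the sphere is standard, and appears for example in robust principal component analysis [18].

## 7 Conclusion

We have determined the worst-case loss of directional attacks on the Huber aggregator and, under Gap-ETH, the complexity of approximating the optimal attack. The results concern one round and an adversary who knows the benign uploads. The constant in the exponent of Theorem 2 is large, and we make no claim of practical speed. The best exponent for the geometric median remains open.

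## Appendix A: Common Lemmas

**Lemma 1.** *Let $x\ne y$, $r=\|x-y\|$, $e=(x-y)/r$ and $\Delta_i=\psi_i(x)-\psi_i(y)$. Then:*

*(a) $\|\Delta_i-e\|\le1$, and hence $\|\Psi(x)-\Psi(y)-e\|\le1$;*

*(b) $\|\Delta_i\|\le2r/(M_i(x)+M_i(y))$;*

*(c) for both $\theta=\angle(e,y-X_i)$ and $\theta=\angle(e,x-X_i)$,*
$$
\langle\Delta_i,e\rangle\ge\frac{r\sin^2\theta}{2(M_i(y)+r)}.
$$

*Proof.* Write $M=M_i(x)$ and $M'=M_i(y)$. Since $x-y=M\psi_i(x)-M'\psi_i(y)$,
$$
r\langle\Delta_i,e\rangle=\frac{M+M'}2\|\Delta_i\|^2+\frac{M-M'}2\big(\|\psi_i(x)\|^2-\|\psi_i(y)\|^2\big).
$$
Both $M_i$ and $\|\psi_i\|$ are nondecreasing in the distance to $X_i$, so the last term is nonnegative. Thus
$$
r\langle\Delta_i,e\rangle\ge\frac{M+M'}2\|\Delta_i\|^2.\tag{6}
$$
As $M+M'\ge r$, we get $\|\Delta_i\|^2\le2\langle\Delta_i,e\rangle$, which is the first claim of (a). Averaging with weights $p_i$ gives the second. Part (b) follows from (6) and Cauchy–Schwarz.

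For (c), let $\theta=\angle(e,y-X_i)$. The component of $\Delta_i$ orthogonal to $y-X_i$ has length $r\sin\theta/M$. Hence (6) gives $\langle\Delta_i,e\rangle\ge r\sin^2\theta/(2M)$. For the other angle, the same argument gives $M'$ in place of $M$. Both are at most $M'+r$. ∎

**Lemma 2.** *If $\|\Psi(s)\|\le\beta<1$, then $M_i(s)\le2D/(1-\beta)$ for all $i\in\mathcal H$. In particular, the minimum in (2) is attained.*

*Proof.* Fix $j\in\mathcal H$ and let $\ell=\|s-X_j\|$. Then $M_i(s)\le\ell+D$, so we may assume $\ell\ge D$. Every $\psi_i(s)$ then has inner product at least $(\ell-D)/(\ell+D)$ with $(s-X_j)/\ell$. This ratio is therefore at most $\beta$, which gives $\ell+D\le2D/(1-\beta)$.

If the infimum in (2) is below $1$, it is attained by compactness. Otherwise $\|\Psi\|=1$ on all of $A$. ∎

**Proof of Proposition 1.** By convexity, $s$ is a minimizer in (1) exactly when
$$
\Psi(s)=-\sum_{j\in\mathcal B}p_j\psi_j(s).\tag{7}
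$$
The right side has norm at most $\beta$. Conversely, the stated uploads give $\psi_j(s)=-\Psi(s)/\beta$. If $\|\Psi(s)\|<\beta$, the Byzantine losses are strictly convex near $s$, so the minimizer is unique.

For part (2), we have $\Psi(s)=(s-\bar X)/T$ on a ball around $\bar X$ of radius slightly larger than $\beta T$. Along each ray from $\bar X$, the radial component of $\Psi$ is nondecreasing. Hence $\|\Psi(s)\|>\beta$ whenever $\|s-\bar X\|>\beta T$. ∎

## Appendix B: Proof of Theorem 1

**Part (1).** Let $s^*$ attain (2), and let $s_\lambda$ be an output under the attack. By Proposition 1 and Lemma 2, the points $s_\lambda$ are bounded. By (7), every limit point $s$ as $\lambda\to\infty$ satisfies $\Psi(s)=\beta v$. In particular $s\ne s^*$.

Let $e=(s-s^*)/\|s-s^*\|$. If $\langle v,e\rangle\le0$, then Lemma 1(a) gives
$$
\sqrt{1+\beta^2}\le\|\beta v-e\|\le1+\|\Psi(s^*)\|=1+\beta^*,
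$$
contrary to the assumption. Hence every limit point has $\langle v,s\rangle>\langle v,s^*\rangle\ge t$, and $s_\lambda\in A$ for large $\lambda$.

**Part (2).** Take $T=1$, $v=(0,1)$ and $t=0$. Fix a small $\varphi>0$ with rational sine and cosine. Put
$$
b=\frac1{1+\cos\varphi+\cos\varphi\sin\varphi},\qquad a=b\cos\varphi,\qquad c=a\sin\varphi.
$$
These numbers are rational and sum to $1$. For large $L$, place fractions $a,b,c$ of the benign clients at
$$
(-L-1,\ \tan\varphi),\qquad(1,\ -\tan\varphi'),\qquad\Big(\frac{a(L+1)-b}{c},\ -L^2\Big),
$$
respectively. Their mean lies on the vertical axis for every $\varphi'\in(0,\pi/2)$.

The first coordinate of $\Psi(0)$ is $a-b\cos\varphi'+o(1)$ as $L\to\infty$, and the $o(1)$ term does not depend on $\varphi'$. Choose $\varphi'$ to make this coordinate zero. Then $\varphi'\to\varphi$, and $\Psi(0)=\beta^\circ v$ with
$$
\beta^\circ\to b\sin\varphi+c=b\sin\varphi\,(1+\cos\varphi).
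$$
At the point $(-L,0)\in A$,
$$
\Psi(-L,0)\to a(\cos\varphi,-\sin\varphi)+b(-1,0)+c(0,1)=(-b\sin^2\varphi,\ 0).
$$
Hence $\beta^*\le b\sin^2\varphi+o(1)$.

Now let all Byzantine uploads lie on the vertical axis, with $\beta<\beta^\circ$. Suppose that an output $s=(s_1,s_2)$ has $s_2\ge0$. By (7), $\Psi_1(s)=-\kappa s_1$ for some $\kappa>0$, and $\Psi_2(s)\le\beta$. Monotonicity of $\Psi$ gives
$$
0\le\langle\Psi(s)-\Psi(0),s\rangle\le-\kappa s_1^2-(\beta^\circ-\beta)s_2.
$$
This forces $s=0$, which is impossible because $\|\Psi(0)\|>\beta$. So every such attack fails. By part (1), it follows that $\beta^*>0$.

Finally, $(\beta^\circ)^2/\beta^*\ge b(1+\cos\varphi)^2-o(1)$, and $b(1+\cos\varphi)^2\to2$ as $\varphi\to0$. Taking $\varphi$ small and then $L$ large completes the proof. ∎

## Appendix C: Proof of Theorem 2

In this section and Appendix E, $C$ and $O(\cdot)$ denote absolute constants. Assume $(1+\eta)\beta\le1$. We use two lemmas, proved in C.1 and C.2.

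**Lemma 3.** *Step 1 takes time $\mathrm{poly}\cdot\ln^{O(1)}(2/\eta)$. For every $s^*$ with $\|\Psi(s^*)\|\le\beta$, some center $c$ and radius $R$ satisfy*
$$
\|s^*-c\|\le R\le2\min_iM_i(s^*),\qquad R\sum_i\frac{p_i}{M_i(s^*)}\le800\beta.\tag{8}
$$

**Lemma 4.** *We have $|\mathcal N|\le5^K$. For every $x$ with $\|x\|\le2R$, some $x_0\in\mathcal N$ satisfies $\|x-x_0\|_P^2\le8R^2/K$.*

The running time follows from these lemmas, and every returned point has been checked. It remains to show that a point is returned whenever some $s^*\in A$ has $\|\Psi(s^*)\|\le\beta$.

Take $c$ and $R$ from Lemma 3. Since $M_i$ is 1-Lipschitz, (8) gives
$$
M_i(s^*)\le L_i\le5M_i(s^*),\qquad\lambda R\le800\beta.\tag{9}
$$

**Choice of the sphere.** Write $s^*-c=\alpha^*v+y^*$ with $y^*\perp v$. Round $\alpha^*$ and $\|y^*\|$ up to multiples $\alpha$ and $\gamma$ of $\zeta R$. For the second form of target, round $\alpha^*$ down instead if $\|c-g_0\|+\alpha^*<0$.

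Then $c+\Sigma\subset A$, and some $x^*\in\Sigma$ has $\|c+x^*-s^*\|\le2\zeta R$. All points of $\Sigma$ have norm at most $2R$. By Lemma 1(b), (8) and $\zeta\le1/24$,
$$
\|\Psi(c+x^*)\|\le(1+C\zeta)\beta,\qquad M_i(c+x^*)\ge(1-4\zeta)M_i(s^*)\ge L_i/6.\tag{10}
$$
By Lemma 4, choose $x_0\in\mathcal N$ with $\delta(x^*)^2\le8/K\le8\zeta^2$.

**Error of the affine approximation.** By (10),
$$
M_i(c+x^*)^2=\max\{T_i^2,\ L_i^2/36,\ u_i(x^*)\}.
$$
Hence, for every $x\in\Sigma$,
$$
\begin{aligned}
|M_i(c+x)^2-\hat M_i^2|&\le|u_i(x)-u_i(x^*)|+|u_i(x^*)-u_i(x_0)|\\
&\le2|\langle a_i,x-x_0\rangle|+4|\langle a_i,x^*-x_0\rangle|.
\end{aligned}\tag{11}
$$
Moreover,
$$
\Big\|\psi_i(c+x)-\frac{x-a_i}{\hat M_i}\Big\|\le\Big|1-\frac{M_i(c+x)}{\hat M_i}\Big|\le\frac{36\,|M_i(c+x)^2-\hat M_i^2|}{L_i^2}.
$$
By Cauchy–Schwarz, $\sum_ip_i|\langle a_i,z\rangle|/L_i^2\le\lambda\|z\|_P$ for every $z$. Together with (9), these bounds give an absolute constant $C_1$ such that
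$$
\|\Psi(c+x)-\hat\Psi(x)\|\le C_1\beta\big(\delta(x)+\delta(x^*)\big)\quad\text{for all }x\in\Sigma.\tag{12}
$$

**Value of the returned point.** From (5), (10) and (12), we have $Q(x^*)\le(1+C\zeta)\beta$. In the other direction,
$$
\|\hat\Psi(x)\|\le\frac\beta2+\frac{\|\hat\Psi(x)\|^2}{2\beta},\qquad C_1\delta(x)\le\frac{\delta(x)^2}\zeta+\frac{C_1^2\zeta}4.
$$
So (12) gives $\|\Psi(c+x)\|\le Q(x)+C\zeta\beta$ on all of $\Sigma$.

The point found in Step 3 has $Q(x)\le Q(x^*)+\zeta\beta$. Therefore $\|\Psi(c+x)\|\le(1+C\zeta)\beta$, which is less than $(1+\eta)\beta$ when $c_0$ is small enough. ∎

### C.1 Proof of Lemma 3

**Running time.** By Lemma 1(b), $\Psi$ is $1/T_{\min}$-Lipschitz. Let $S$ be $\mathbb R^d$ or a slab. Since $|H(s)-\|s-X_l\||\le D$, a minimizer of $H$ on $S$ lies within $\operatorname{dist}(X_l,S)+2D$ of $X_l$. The ellipsoid method therefore finds, within the stated time, a point $c'\in S$ with
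$$
H(c')-\min_SH\le\beta^2T_{\min}/8.
$$
Let $c$ be the projection of $c'-T_{\min}\Psi(c')$ onto $S$. This step decreases $H$ by at least $\|c-c'\|^2/(2T_{\min})$, so $\|c-c'\|\le\beta T_{\min}/2$.

The projection inequality gives $\langle\Psi(c'),c-s\rangle\le(\beta/2)\|c-s\|$ for $s\in S$. Also $\|\Psi(c)-\Psi(c')\|\le\beta/2$. Hence (3) holds. The number of slabs is $O(m_0^2\beta^{-1}\ln(8D/(\eta T_{\min})))$.

**Covering.** Define the increasing functions
$$
\omega_i(r)=\frac r{M_i(s^*)+r},\qquad\Omega(r)=\sum_ip_i\omega_i(r).
$$
We claim that some center $c$ has $\Omega(\|c-s^*\|)\le200\beta$. Suppose not.

Let $c=s^*+re$, with $r>0$ and $\|e\|=1$, be a $\beta$-minimizer on a set containing $s^*$. Then $\langle\Psi(c)-\Psi(s^*),e\rangle\le2\beta$. By Lemma 1(c),
$$
\sum_ip_i\omega_i(r)\sin^2\angle(e,c-X_i)\le4\beta,\qquad
\sum_ip_i\omega_i(r)\sin^2\angle(e,s^*-X_i)\le4\beta.\tag{13}
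$$
Write $c_1=s^*+r_1e_1$. Since $\Omega(r_1)>200\beta$, the first inequality gives an index $j$ with $\sin\angle(e_1,c_1-X_j)\le1/5$. In particular $X_j\ne c_1$.

Let $l$ minimize $M_l(s^*)$, and call this minimum $M_*$. By Lemma 2, $M_*\le4D/\eta$, so some listed $\varrho$ satisfies $\varrho\le M_*<2\varrho$. One of the slabs (4) for $j,l,\varrho$ contains $s^*$. Let $c_2=s^*+r_2e_2$ be its $\beta$-minimizer.

Add the second inequality in (13) for $c_1$ and for $c_2$, and lower both radii to $\min\{r_1,r_2\}$. As $\Omega(\min\{r_1,r_2\})>200\beta$, some $i$ satisfies
$$
\sin^2\angle(e_1,s^*-X_i)+\sin^2\angle(e_2,s^*-X_i)\le1/25.
$$
The triangle inequality for angles now gives
$$
\angle(e_2,c_1-X_j)\le3\arcsin(1/5)<\pi/4.
$$
Both $c_2$ and $s^*$ lie in a slab of width at most $\beta M_*$ with normal $c_1-X_j$. Hence $r_2\le\sqrt2\beta M_*$ and $\Omega(r_2)\le\sqrt2\beta$. This contradiction proves the claim.

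Now let $c$ be the center nearest to $s^*$, at distance $r$. The benign uploads are centers, so $r\le M_*$. Therefore
$$
r\sum_i\frac{p_i}{M_i(s^*)}\le2\Omega(r)\le400\beta.
$$
Let $R$ be the smallest listed radius with $R\ge r$. Either $R\le2r$ or $R=\beta T_{\min}$, and (8) holds in both cases. ∎

### C.2 Proof of Lemma 4

The number of vectors in $\mathbb Z^K$ with squared norm at most $K$ is at most $e^K(\sum_{k\in\mathbb Z}e^{-k^2})^K\le5^K$.

Given $x$, round its first $K$ coordinates in the basis $(f_j)$ toward zero to multiples of $2R/\sqrt K$, and set the others to zero. The result $x_0$ lies in $\mathcal N$. The rounded coordinates contribute at most $(4R^2/K)\operatorname{tr}P$ to $\|x-x_0\|_P^2$. All remaining eigenvalues are at most $1/K$, so the other coordinates contribute at most $4R^2/K$. ∎

If $P$ is diagonalized only up to error $1/(Kd)$ in operator norm, the constant $8$ becomes another absolute constant. This does not affect the proofs.

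## Appendix D: Proof of Theorem 3

We use the following standard result [19, 20, 21]. There are constants $\Delta$ and $\gamma_0>0$ for which the following problem is NP-hard. Given a graph with $k$ vertices, edge set $E$ and degrees at most $\Delta$, and an integer $\ell\le|E|$, distinguish
$$
\operatorname{maxcut}\ge\ell\qquad\text{from}\qquad\operatorname{maxcut}\le\ell-\gamma_0k.
$$
The reductions from gap 3-SAT have linear size, so under Gap-ETH this problem has no $2^{o(k)}$-time algorithm. We may assume that $\Delta$ is a perfect square and that $k$ is large.

**Encoding the graph.** Give each vertex $j$ a vector $a_j$ as follows. Each edge has one coordinate, equal to $+1/\sqrt\Delta$ at one endpoint and $-1/\sqrt\Delta$ at the other. Each vertex also has $\Delta-\deg(j)$ private coordinates equal to $1/\sqrt\Delta$. All other entries are zero. Then $\|a_j\|=1$, and for all real $z_j$ and all vectors $y$,
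$$
\Big\|\sum_jz_ja_j\Big\|^2\le2\sum_jz_j^2,\qquad\sum_j\langle a_j,y\rangle^2\le2\|y\|^2.\tag{14}
$$
Define
$$
\nu=\max_{\|y\|=1}\frac1k\sum_j|\langle a_j,y\rangle|
=\frac1k\max_{\sigma\in\{\pm1\}^k}\Big\|\sum_j\sigma_ja_j\Big\|
=\frac1k\sqrt{k+\frac{4\operatorname{maxcut}-2|E|}\Delta}.
$$
Let $\nu_1$ be the last expression with $\ell$ in place of maxcut. Both $\nu$ and $\nu_1$ are at most $\sqrt{2/k}$. The two cases therefore give
$$
\nu\ge\nu_1\qquad\text{and}\qquad\nu\le\nu_1-\frac{\gamma_0}{\Delta\sqrt k},\tag{15}
$$
respectively.

**The instance.** Fix a rational $b\in(0,1)$ with $b/(1+b)\in I$. Then fix a sufficiently small rational $\mu>0$, independent of $k$. Write points as $s=(z,y)$ with $z\in\mathbb R$. Let $T=1$, $v=(1,0)$ and $A=\{z\ge0\}$. Place the benign clients as follows.

| Location | Fraction of benign clients |
|---|---|
| $(-\mu^{-4},0)$ | $(1-5\mu+b)/2$ |
| $(\mu^{-4},0)$ | $(1-5\mu-b)/2$ |
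| $(1/2,0)$ | $3\mu$ |
| $(-1,0)$ | $\mu$ |
| $(-3/10,\ \pm\tfrac25a_j)$, $j=1,\dots,k$ | $\mu/(2k)$ each |

These fractions can be realized with $m_0=\Theta(k)$ clients, and $d\le\Delta k+1$.

Let $\Phi$ be the contribution of the first two rows to $\Psi$. Put
$$
\chi(x)=\max\{1,x\}^{-1/2},\qquad w=(z+3/10,\ y),\qquad u=\|w\|^2+4/25.
$$
On $A$, define $\bar\Psi=\Phi+\mu U$, where
$$
U(s)=\frac{3\,(z-1/2,\,y)}{\max\{1,\|(z-1/2,\,y)\|\}}+\frac{(z+1,\,y)}{\|(z+1,\,y)\|}+\chi(u)\,w.
$$
The field $\bar\Psi$ does not involve the graph, and it commutes with rotations of $y$. Let
$$
S_0=\{(0,y):\|y\|=\sqrt3/2\}.
$$
Note that $u=1$ on $S_0$. The following lemmas are proved in D.1 and D.2.

**Lemma 5.** *For small enough $\mu$, there are constants $\beta_0,c,\kappa>0$, independent of $k$, with $\beta_0\to b$ as $\mu\to0$, such that*
$$
\|\bar\Psi(s)\|\ge\beta_0+c\min\{1,\operatorname{dist}(s,S_0)\}\quad\text{for all }s\in A.
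$$
*On $S_0$, we have $\|\bar\Psi\|=\beta_0$ and $\langle\bar\Psi,w\rangle=\kappa\beta_0$.*

**Lemma 6.** *With $\kappa'=\sqrt3\mu\kappa/10$, we have $\beta^*=\beta_0-\kappa'\nu+O(1/k)$.*

Choose an integer $q$ within $1$ of
$$
m_0\Big(\beta_0-\kappa'\nu_1+\frac{\kappa'\gamma_0}{2\Delta\sqrt k}\Big).
$$
It is computable in polynomial time, since $\beta_0$ and $\kappa'$ are fixed algebraic numbers. By (15) and Lemma 6, the first case gives $m_0\beta^*<q$. In the second case, $m_0\beta^*-q$ is at least a constant multiple of $\sqrt{m_0}$.

Finally, $q/(m_0+q)\to\beta_0/(1+\beta_0)$ as $k\to\infty$, and this limit lies in $I$ for small $\mu$. ∎

### D.1 Proof of Lemma 5

In this proof, implied constants depend only on $b$. Write $\rho=\|y\|$. On $z=0$, the first coordinate of $U$ is
$$
U_1=\frac1{\sqrt{1+\rho^2}}-\frac65\,\chi(\rho^2+1/4).
$$
For $0<\rho<\sqrt3/2$, its derivative is $-\rho(1+\rho^2)^{-3/2}<0$. For $\rho>\sqrt3/2$, its derivative is
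$$
\rho\Big[\tfrac65(\rho^2+1/4)^{-3/2}-(1+\rho^2)^{-3/2}\Big]>0.
$$
Both one-sided derivatives at $\sqrt3/2$ are nonzero. The minimum value is $U_*=2/\sqrt7-6/5<0$.

Each of the three terms of $U_1$ is nondecreasing in $z$. The $z$-derivative of the second is bounded below by a positive constant for $z\in[0,1]$ and $\rho\in[1/2,2]$. Hence, for an absolute constant $c'>0$,
$$
U_1(s)\ge U_*+c'\min\{1,\operatorname{dist}(s,S_0)\}\quad\text{on }A.\tag{16}
$$

**Case 1: $\|s\|\le\mu^{-2}$.** We have $\Phi(0)=bv$. By Lemma 1(b), $\Phi$ is $2\mu^4$-Lipschitz on this region, so $\|\Phi-bv\|\le2\mu^2$. Also, $U$ is $5$-Lipschitz and has norm at most $5$. Therefore
$$
\|\bar\Psi\|^2=b^2+2b\mu U_1+\mathcal E,
$$
where the size and the Lipschitz constant of $\mathcal E$ are both $O(\mu^2)$.

By symmetry, $\mathcal E$ is constant on $S_0$. Thus $\|\bar\Psi\|$ takes a constant value $\beta_0=b+\mu U_*+O(\mu^2)$ there. By (16),
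$$
\|\bar\Psi(s)\|^2-\beta_0^2\ge\big(2bc'\mu-O(\mu^2)\big)\min\{1,\operatorname{dist}(s,S_0)\}.
$$
Since $\|\bar\Psi\|\le1$, this gives the claimed bound.

**Case 2: $\|s\|>\mu^{-2}$.** Here $U=5s/\|s\|+O(\mu^2)$. On $A$, the clients in the first row contribute unit vectors, so the triangle inequality gives $\|\Phi\|\ge b$. By monotonicity, $\langle\Phi(s),s\rangle\ge\langle\Phi(0),s\rangle=bz\ge0$. Hence $\|\bar\Psi\|\ge b-O(\mu^3)$. As $U_*<0$, this exceeds $\beta_0$ by a positive constant.

Finally, $\langle\bar\Psi,w\rangle$ is constant on $S_0$ and equals $3b/10+O(\mu)>0$. ∎

### D.2 Proof of Lemma 6

Implied constants may now depend on $b$ and $\mu$. Let $\xi_j=\frac45\langle a_j,y\rangle$. The squared distances from $s$ to the two locations for vertex $j$ are $u\mp\xi_j$. Therefore
$$
\Psi-\bar\Psi=\mu\theta w-\frac\mu{5k}\sum_j\big[\chi(u-\xi_j)-\chi(u+\xi_j)\big](0,a_j),
$$
where
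$$
\theta=\frac1{2k}\sum_j\big[\chi(u+\xi_j)+\chi(u-\xi_j)-2\chi(u)\big].
$$
We have $|\chi(u\pm\xi_j)-\chi(u)|\le|\xi_j|/\max\{1,u\}$ and $\|y\|\le\|w\|\le\sqrt u$. With (14), this gives, uniformly on $A$,
$$
\Psi=\bar\Psi+\mu\theta w+O(1/k),\qquad|\theta|\,\|w\|=O(k^{-1/2}).\tag{17}
$$
By Lemma 5 and (17), every minimizer of $\|\Psi\|$ on $A$ lies within $O(k^{-1/2})$ of $S_0$. We restrict attention to such points. There $u-1=O(k^{-1/2})$ and $\sum_j\xi_j^2=O(1)$.

For all $x\ge0$, we have $\chi(x)=1-\frac12(x-1)_++O((x-1)^2)$. For all real $x$ and $\xi$, we have
$$
(x+\xi)_++(x-\xi)_+-2x_+=(|\xi|-|x|)_+.
$$
Consequently,
$$
\theta=-\frac1{4k}\sum_j\big(|\xi_j|-|u-1|\big)_++O(1/k).
$$
Expanding the norm in (17) and using Lemma 5,
$$
\|\Psi(s)\|=\|\bar\Psi(s)\|-\frac{\mu\kappa}{4k}\sum_j\big(|\xi_j|-|u-1|\big)_++O(1/k).\tag{18}
$$
Now $\|\bar\Psi(s)\|\ge\beta_0$, and
$$
\frac1k\sum_j|\xi_j|\le\frac45\|y\|\nu=\frac{2\sqrt3}5\nu+O(1/k).
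$$
So (18) is at least $\beta_0-\kappa'\nu-O(1/k)$. Equality holds up to $O(1/k)$ at a point of $S_0$ whose direction attains $\nu$. ∎

## Appendix E: Proof of Theorem 4

**Part (1).** Run the algorithm of Section 5 with $K=\lceil1/\zeta\rceil$, replacing (5) by the quadratic function constructed below. Choose $c,R,\Sigma,x^*,x_0$ as in Appendix C. Now $\delta(x^*)^2\le8\zeta$. Set
$$
\hat M_i^2=\max\{2T_i^2,\ L_i^2/36,\ u_i(x_0)\},\qquad z_i(x)=\frac{u_i(x)}{\hat M_i^2}-1.
$$
By the assumption on $s^*$,
$$
\|x^*-a_i\|\ge\tfrac56\|s^*-X_i\|\ge\max\{\tfrac53T_i,\ L_i/6\}.
$$
Hence $u_i(x^*)\ge\max\{2T_i^2,L_i^2/36\}$, and the right side of (11) also bounds $|u_i(x)-\hat M_i^2|$ on $\Sigma$. Since $L_i\ge R$, (9) gives
$$
\sum_ip_iz_i(x)^2\le C\beta\big(\delta(x)^2+\delta(x^*)^2\big).\tag{19}
$$

On $\Sigma$ we have $\|x-a_i\|\le2L_i$, so $-1\le z_i\le144$. The vectors $\psi_i(c+x)$ and $(1-z_i/2)(x-a_i)/\hat M_i$ are parallel. Their signed lengths are
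$$
\min\{1,\sqrt{u_i(x)}/T_i\}\qquad\text{and}\qquad(1-z_i/2)\sqrt{1+z_i}.
$$
If $z_i\ge-1/2$, the first is $1$ and the second is $1+O(z_i^2)$. If $z_i<-1/2$, both are bounded. In either case they differ by $O(z_i^2)$.

Define the affine functions
$$
W(x)=\sum_ip_i\frac{1-z_i(x)/2}{\hat M_i},\qquad V(x)=\sum_ip_i\frac{1-z_i(x)/2}{\hat M_i}\,a_i.
$$
By (19), there is an absolute constant $C_2$ such that, on $\Sigma$,
$$
\|\Psi(c+x)-(W(x)x-V(x))\|\le C_2\beta\big(\delta(x)^2+\delta(x^*)^2\big).\tag{20}
$$
For every multiple $W_0$ of $\zeta\lambda$ in $[-500\lambda,500\lambda]$, the algorithm minimizes on $\Sigma$ the quadratic function
$$
Q(x)=\frac\beta2+\frac{\|W_0x-V(x)\|^2}{2\beta}+\frac{R^2(W(x)-W_0)^2}{\zeta\beta}+C_2\beta\,\delta(x)^2.
$$
Since $|W(x^*)|\le432\lambda$, one of these values satisfies $|W(x^*)-W_0|\le\zeta\lambda$. For this value, (9), (10) and (20) give $Q(x^*)\le(1+C\zeta)\beta$.

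On the other hand, $\|x\|\le2R$ on $\Sigma$, and
$$
2R|W(x)-W_0|\le\frac{R^2(W(x)-W_0)^2}{\zeta\beta}+\zeta\beta.
$$
So (20) gives $\|\Psi(c+x)\|\le Q(x)+C\zeta\beta$ on $\Sigma$. We conclude as in Appendix C. The number of guesses for each pair $(c,R)$ is $O(\zeta^{-3})\,5^K=2^{O(1/\eta)}$.

**Part (2).** Let $\operatorname{cost}(s)$ be the least norm of a subgradient of $\sum_ip_i\|s-X_i\|$ at $s$. As in Proposition 1, the adversary can make $s$ a geometric median exactly when its budget is at least $\operatorname{cost}(s)$. It does so by uploading $s$ itself.

If $\delta_0$ is undefined, all benign uploads coincide at a point of $A$, and there is nothing to do. Otherwise, let $\Psi$ be the Huber field with weights $p_i$ and common threshold $T=\eta\beta\delta_0/20$. At points farther than $2T$ from every benign upload, $\operatorname{cost}=\|\Psi\|$.

Suppose instead that $s\in A$ lies within $2T$ of some $X_j$. Then $X_j\in A$, because $2T<\delta_0$. For $X_i\ne X_j$, both $\psi_i(s)$ and $\psi_i(X_j)$ are unit vectors. By Lemma 1(b), they differ by at most $4T/\delta_0$. Each client located at $X_j$ may contribute any vector of the unit ball to a subgradient there. Hence
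$$
\operatorname{cost}(X_j)\le\min\{\operatorname{cost}(s),\|\Psi(s)\|\}+\eta\beta/5.\tag{21}
$$

The algorithm first tests the benign uploads in $A$, and returns one if its cost is below $(1+\eta)\beta$. If there is none, (21) shows that every $s^*\in A$ with $\operatorname{cost}(s^*)\le\beta$ is farther than $2T$ from all benign uploads.

If such an $s^*$ exists, part (1) with $\eta/2$ returns $s\in A$ with $\|\Psi(s)\|<(1+\eta/2)\beta$. By (21) again, $s$ is farther than $2T$ from all benign uploads, so $\operatorname{cost}(s)=\|\Psi(s)\|<(1+\eta)\beta$. If no point is returned, then budget $\beta$ is insufficient. ∎
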